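# Autoregressive Spectral Estimates under Finite Variance: Equivalence with Lag Windows and Exact Conditions for $L^1$ Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the Yule–Walker autoregressive (AR) spectral density estimator is consistent in $L^1$. Our first answer involves no probability model. For arbitrary scalar or vector data, and any target density that is positive definite almost everywhere, the lag-window estimator with truncation lag $\ell$ is consistent if and only if the $AR(p)$ estimator is consistent for all $p\to\infty$ with $\limsup p/\ell<1$.

We deduce an exact condition for every ergodic, full-rank series with finite variance that cannot be predicted from its remote past. The AR estimator is consistent, almost surely or in probability, if and only if $p/n\to0$ and $p\to\infty$; for a true AR model, $p$ need only reach the true order. No higher moment, dependence rate, smoothness or bound on the spectral density is assumed. The same condition governs the AR-based autocovariance matrix estimator in normalized trace norm.

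A finite-sample version of the comparison gives the stochastic error $\sqrt{dp/n}$ in dimension $d$. Finally, with an order read off the sample partial autocorrelations, the scalar estimator is strongly consistent for every square-integrable function of an i.i.d. sequence.

**Keywords:** Nonlinear time series, Spectral density, Universal consistency, Vector autoregression, Rakhmanov's theorem

## 1 Introduction

Suppose that we observe $X_1,\dots,X_n$ from a stationary $\mathbb R^d$-valued series with autocovariances $\gamma_k=\mathrm{Cov}(X_{t+k},X_t)$. Throughout, an integral written without a differential is taken with respect to $d\lambda/2\pi$ on the circle $[-\pi,\pi)$. The objects to be estimated are the spectral density $f$, normalized by
$$\gamma_k=\int e^{ik\lambda}f(\lambda), \tag{1}$$
and the block Toeplitz autocovariance matrix
$$\Gamma_n=[\gamma_{k-j}]_{j,k=0}^{n-1}. \tag{2}$$

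There are two classical methods. The lag-window method of Parzen (1957) tapers the sample autocovariances; its matrix form is the banded and tapered estimator $\hat\Gamma_n^{BT}$ of McMurry and Politis (2010). The AR method fits an $AR(p)$ model and reports the spectrum of the fit; its matrix form $\hat\Gamma_n^{AR}$ is due to McMurry and Politis (2015, Rejoinder). The first method is linear in the periodogram. The second inverts a large random matrix and then a random polynomial, and its theory has required much stronger assumptions.

Berk (1974) proved consistency of the AR method for linear series when $p^3/n\to0$. An, Chen and Hannan (1982) gave almost sure results, Lewis and Reinsel (1985) treated linear vector series, and Poskitt (2007) treated fractional and non-invertible models. Wang and Politis (2021) removed linearity. They proved uniform consistency for $p=O(n^\gamma)$, $\gamma<1/3$, assuming more than four moments, polynomially decaying physical dependence and a continuous positive $f$. They left open the multivariate case and the choice of $p$. Jirak and Köstenberger (2024) obtained sharp prediction bounds for nonlinear series with more than eight moments when $p^2/n\to0$. All of these results need more than two moments, quantitative control of the dependence, and an order below $\sqrt n$.

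The question behind the work of Wang and Politis (2021) is whether the AR method has as wide a range of validity as the lag-window method. We show that in $L^1$ the two ranges coincide, data sequence by data sequence (Theorem 1). This leads to a necessary and sufficient condition on $p$ under finite variance (Theorem 2), an analogue of Devroye's (1983) theorem for kernel density estimates. In particular, for a scalar causal function of i.i.d. variables, which is the framework of Wang and Politis (2021), finite variance is the only assumption needed. The $L^1$ norm is the natural one here, since $f$ may be unbounded or discontinuous.

When the true autocovariances replace the sample ones, convergence of AR approximations to an almost everywhere positive $f$ is part of the theory around Rakhmanov's (1983) theorem. See Máté, Nevai and Totik (1987), López Lagomasino (1989) for certain varying measures, and Van Assche (2007) for matrix measures. We borrow from that theory the idea of combining one-sided bounds for a ratio and for its reciprocal. Its theorems do not apply to data, because the periodogram converges to $f$ only weakly. Lemma 1 below is the tool that overcomes this.

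Section 2 defines the estimators. Section 3 gives the results on the spectral density, and Section 4 applies them to the autocovariance matrix. Section 5 treats the choice of the order and closes with a discussion. Proofs are collected in the Appendices.

## 2 Construction of the estimators

For a matrix $A$, let $|A|_1$ be the trace norm and $|A|_2$ the Frobenius norm. For a matrix function $u$, let $\|u\|_1=\int|u|_1$ and $\|u\|_2^2=\int|u|_2^2$. Inequalities between Hermitian matrices refer to the positive semidefinite order, and a scalar stands for that multiple of the identity. Functions such as $A_+$ and $\min(A,K)$ act on the eigenvalues. The normalized Lebesgue measure of a set $G$ is $|G|$.

The periodogram is $I_n=J_nJ_n^*$, where $J_n(\lambda)=n^{-1/2}\sum_{t=1}^n(X_t-\bar X)e^{-it\lambda}$. Its Fourier coefficients are the sample autocovariances:
$$\hat\gamma_k=\int e^{ik\lambda}I_n=\frac1n\sum_{t=1}^{n-k}(X_{t+k}-\bar X)(X_t-\bar X)'\quad(k\ge0),\qquad \hat\gamma_{-k}=\hat\gamma_k'.$$

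For an integrable Hermitian $u$, put $\Gamma_\ell(u)=[\int e^{i(k-j)\lambda}u]_{j,k=0}^{\ell-1}$. Thus $\Gamma_\ell=\Gamma_\ell(f)$, and we write $\hat\Gamma_\ell=\Gamma_\ell(I_n)$. We identify $\mathbb C^{d\ell}$ with the space $\mathcal P_\ell$ of $\mathbb C^d$-valued polynomials in $e^{i\lambda}$ of degree less than $\ell$. Then
$$x^*\Gamma_\ell(u)x=\int x(\lambda)^*u(\lambda)x(\lambda),\qquad \sum_{j=1}^{d\ell}x_j(\lambda)x_j(\lambda)^*=\ell \tag{3}$$
for every $x\in\mathcal P_\ell$ and every orthonormal basis $(x_j)$ of $\mathcal P_\ell$.

Let $\kappa$ be an even Lipschitz function with $\kappa(0)=1$ that is positive on $(-1,1)$ and zero elsewhere. The Bartlett, Parzen, Tukey–Hanning and trapezoidal windows are examples. The lag-window estimators are
$$\hat f_\ell^{LW}(\lambda)=\sum_k\kappa(k/\ell)\hat\gamma_ke^{-ik\lambda},\qquad \hat\Gamma_n^{BT}=\Gamma_n(\hat f_\ell^{LW}). \tag{4}$$

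If $\hat\Gamma_{p+1}$ is invertible, solve the Yule–Walker equations
$$\hat\gamma_k=\sum_{j=1}^p\hat\phi_j\hat\gamma_{k-j}\quad(1\le k\le p),\qquad \hat\Sigma_p=\hat\gamma_0-\sum_{j=1}^p\hat\phi_j\hat\gamma_{-j}.$$
With $\hat\Phi(\lambda)=1-\sum_j\hat\phi_je^{-ij\lambda}$, the AR-based estimators are
$$\hat f_p=\hat\Phi^{-1}\hat\Sigma_p(\hat\Phi^*)^{-1},\qquad \hat\Gamma_n^{AR}=\Gamma_n(\hat f_p). \tag{5}$$
If $\hat\Gamma_{p+1}$ is singular we set $\hat f_p=0$. For $d=1$ this happens only when the sample is constant.

In the invertible case the fitted model is causal, $\hat\Sigma_p>0$, and the Fourier coefficients of $\hat f_p$ equal $\hat\gamma_k$ for $|k|\le p$ (Whittle, 1963). Moreover $Q=\hat\Phi^*\hat\Sigma_p^{-1/2}$ is a polynomial in $e^{i\lambda}$ of degree at most $p$. Hence
$$\hat f_p^{-1}=QQ^*,\qquad \int\operatorname{tr}(QQ^*I_n)=\int\operatorname{tr}(QQ^*\hat f_p)=d. \tag{6}$$

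By an *$AR(p)$ density* we mean the spectral density of a causal AR model of order at most $p$ with nonsingular innovation covariance. We write $p_0$ for the smallest $p$ such that $f$ is an $AR(p)$ density, with $p_0=\infty$ if there is none.

## 3 Consistency of the AR-based spectral estimator

The usual approach is to show that $\hat\Gamma_p$ is close to $\Gamma_p$ in operator norm and then to invert. That route is closed when $f$ has zeros or poles, so we work with (6) instead. The difficulty is that $QQ^*$ may be exponentially large on a small set of frequencies, and so $I_n$ cannot be replaced by $f$ in (6). Truncating $QQ^*$ makes it bounded, but it is then no longer a polynomial. The first lemma carries out the truncation within the polynomials, for any increase in degree.

**Lemma 1.** *Let $v$ be integrable and positive definite a.e., and let $Q$ be any $d\times d$ matrix polynomial in $e^{i\lambda}$ of degree at most $p$. Let $K>0$, $\ell>p$ and $m=\ell-p$. There exist $y_1,\dots,y_{dm}\in\mathcal P_\ell$, orthogonal for the inner product $\int x^*vy$ and with $\int y_j^*vy_j\le K$, such that $S=m^{-1}\sum_jy_j(\lambda)y_j(\lambda)^*$ satisfies*
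$$0\le S\le QQ^*,\qquad \int\operatorname{tr}(Sv)\ge\int\operatorname{tr}\min(Q^*vQ,K). \tag{7}$$

Lemma 1 and (6) give a deterministic criterion. It allows a singular part in the spectrum, which we use in Theorem 3.

**Lemma 2.** *Let $f$ be integrable and positive definite a.e., and let $\nu$ be a finite positive semidefinite matrix measure that is singular with respect to Lebesgue measure. Suppose that*
$$\hat\gamma_k\to\int e^{ik\lambda}f+\int e^{ik\lambda}d\nu\ \text{ for each }k,\qquad \operatorname{tr}\big(\Gamma_\ell(f)-\hat\Gamma_\ell\big)_+=o(\ell).$$
*If $p\to\infty$ and $\limsup p/\ell<1$, then $\hat\Gamma_{p+1}$ is eventually invertible and $\hat f_p\to f$ in Lebesgue measure. If $\nu=0$, then also $\|\hat f_p-f\|_1\to0$.*

We can now state our first main result.

**Theorem 1.** *Fix $d$, and let $f$ be integrable and positive definite a.e. For each $n$ let $X_1,\dots,X_n$ be arbitrary vectors, possibly depending on $n$, and let $\ell=\ell_n\to\infty$. The following are equivalent:*

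*(a) $\|\hat f_\ell^{LW}-f\|_1\to0$;*

*(b) $\ell^{-1}|\hat\Gamma_\ell-\Gamma_\ell|_1\to0$;*

*(c) $\|\hat f_p-f\|_1\to0$ for every sequence $p\to\infty$ with $\limsup p/\ell<1$.*

**Remark 1.** The range of orders in (c) cannot be enlarged. Take $d=1$ and $1\le p<n$. Let $X_1=-X_{p+1}=\sqrt{n/2}$, and let all other observations be zero. Then $\hat f_\ell^{LW}=1-\kappa(p/\ell)\cos p\lambda$, which tends to $f=1$ whenever $\liminf p/\ell\ge1$. However, $\hat f_p=3/(5+4\cos p\lambda)$ stays at a fixed positive distance from $f$.

We now introduce randomness. Let $\theta$ be an ergodic, invertible, measure-preserving transformation, and let $\mathcal F_t=\theta^{-t}\mathcal F_0$ be an increasing filtration. Following Peligrad and Wu (2010), we call $X_t=X_0\circ\theta^t$ *regular* if
$$E|X_0|^2<\infty,\qquad X_0\text{ is }\mathcal F_\infty\text{-measurable},\qquad E[X_0\mid\mathcal F_{-\infty}]=EX_0. \tag{8}$$
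Given finite variance, this class contains all strongly mixing series and all one-sided or two-sided functions of an i.i.d. sequence. It also contains all square-summable linear filters of ergodic martingale differences.

**Lemma 3.** *A regular series has a spectral density $f$. Moreover, there is an event of probability one on which $\ell^{-1}|\hat\Gamma_\ell-\Gamma_\ell|_1\to0$ for every sequence of positive integers $\ell=o(n)$.*

This leads to our second main result.

**Theorem 2.** *Let $\{X_t\}$ be regular, with $f$ positive definite a.e. For any nonrandom sequence $p=p_n$ the following are equivalent:*

*(a) $p/n\to0$ and $\liminf p\ge p_0$;*

*(b) $\|\hat f_p-f\|_1\to0$ almost surely;*

*(c) $\|\hat f_p-f\|_1\to0$ in probability.*

*The exceptional null set in (b) can be chosen to be the same for all sequences satisfying (a).*

**Remark 2.** Suppose that $d=1$ and that $X_0$ is nonconstant and $\mathcal F_0$-measurable. Then (8) makes the series purely nondeterministic, so $\log f$ is integrable and positivity is automatic. Theorem 2 therefore covers every nonconstant scalar series $X_t=g(\epsilon_t,\epsilon_{t-1},\dots)$ with i.i.d. $\epsilon_t$ and finite variance. Examples are long-memory series, non-invertible moving averages, and GARCH series without a fourth moment. For adapted vector series, positivity says that the Wold innovation covariance is nonsingular.

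The next result describes what happens when the remote past carries information. Spectral lines do no harm, but ergodicity alone is not enough.

**Theorem 3.** *(i) Let $\{X_t\}$ be stationary and ergodic with mean zero and finite variance. Put $\mathcal F_t=\sigma(X_s,s\le t)$ and $Z_t=E[X_t\mid\mathcal F_{-\infty}]$. Assume that $\{Z_t\}$ has a singular spectral measure, and that the spectral density $f$ of the regular series $\{X_t-Z_t\}$ is positive definite a.e. Then, almost surely, $\hat f_p\to f$ in Lebesgue measure whenever $p\to\infty$ and $p/n\to0$.*

*(ii) For every nonrandom sequence $p\to\infty$ there is a bounded, stationary, ergodic scalar white noise for which $\|\hat f_p-f\|_1$ does not tend to zero in probability.*

Lemma 1 also gives a comparison that holds for each data set. For an $AR(p)$ density $g$, let $\Lambda_\ell(g)$ be the smallest constant such that
$$x(\lambda)^*g(\lambda)x(\lambda)\le\Lambda_\ell(g)\int x^*gx\qquad\text{for all }x\in\mathcal P_\ell\text{ and all }\lambda.$$
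If $F_1\le g\le F_2$ for positive constants $F_1,F_2$, then $\Lambda_\ell(g)\le\ell F_2/F_1$.

**Theorem 4.** *Let the data be arbitrary, with $\hat\Gamma_{p+1}$ invertible. Let $g$ be any $AR(p)$ density and let $\ell>p$. Let $\tilde f$ be any square-integrable Hermitian function, not necessarily positive, whose Fourier coefficients equal $\hat\gamma_k$ for $|k|<\ell$. Then*
$$\big\|(g^{-1/2}\hat f_p\,g^{-1/2})^{1/2}-1\big\|_2\le\frac{3\Lambda_\ell(g)}{\ell-p}\,\big\|g^{-1/2}\tilde fg^{-1/2}-1\big\|_2. \tag{9}$$

**Remark 3.** One may take for $\tilde f$ any flat-top estimator (Politis and Romano, 1995) whose window equals one at lags $|k|<\ell$. Under an AR truth, the relative Hellinger error of the AR estimator is therefore at most a constant times the relative $L^2$ error of every such competitor. The constant does not involve $n$ or $d$. For $\ell=2p+1$ it is at most $6F_2/F_1$.

To obtain a rate, let $X_t$ be a causal function of i.i.d. variables $\epsilon_t$. For a coordinate $\xi_t$ of $X_t$, let $\xi_t'$ result from replacing $\epsilon_0$ by an independent copy. Following Wu (2005), put $\Theta_\alpha(\xi)=\sum_{t\ge0}(E|\xi_t-\xi_t'|^\alpha)^{1/\alpha}$.

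**Corollary 1.** *Assume that $\Theta_4(\xi)\le\Theta$ for every coordinate $\xi$. Let $1\le p<n$, and let $g$ be any $AR(p)$ density with $F_1\le g\le F_2$. Then*
$$\frac1dE\Big[\|\hat f_p-f\|_1\,\mathbb 1\{\hat\Gamma_{p+1}\text{ invertible}\}\Big]\le C\Big(\sqrt{\frac{dp}{n}}+\frac{\|f-g\|_2}{\sqrt d}\Big), \tag{10}$$
*where $C$ depends only on $\Theta$, $F_1$ and $F_2$.*

**Remark 4.** Under the assumptions of Wang and Politis (2021), and for large $p$, we may obtain $g$ by truncating the $AR(\infty)$ coefficients $\phi_k$. Then (10) becomes
$$C\sqrt{p/n}+C\Big(\sum_{k>p}\phi_k^2\Big)^{1/2}.$$
For the same loss, their general uniform bound gives $\sqrt{p^3\log p/n}+\sqrt p\sum_{k>p}|\phi_k|$. If $\sum k^{2s}\phi_k^2<\infty$, our bound yields the classical nonparametric rate $n^{-s/(2s+1)}$.

## 4 Consistency of the AR-based autocovariance matrix estimator

The matrix counterpart of the $L^1$ loss is the normalized trace norm. We call an estimator $\tilde\Gamma_n$ *trace consistent* if $n^{-1}|\tilde\Gamma_n-\Gamma_n|_1\to0$.

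**Theorem 5.** *(i) In the setting of Theorem 1, let $\ell=o(n)$. If $\hat\Gamma_n^{BT}$ is trace consistent, then so is $\hat\Gamma_n^{AR}$, for every $p\to\infty$ with $\limsup p/\ell<1$.*

*(ii) In the setting of Theorem 2, $\hat\Gamma_n^{AR}$ is trace consistent, almost surely or in probability, if and only if $p/n\to0$ and $\liminf p\ge p_0$.*

*(iii) The bound (10) holds with $n^{-1}|\hat\Gamma_n^{AR}-\Gamma_n|_1$ in place of $\|\hat f_p-f\|_1$.*

## 5 Choice of the Order and Discussion

### 5.1 Data-driven orders

Since the null set in Theorem 2 does not depend on the order sequence, the order may be chosen from the data. The following corollary covers AIC, BIC and the Hannan–Quinn criterion.

**Corollary 2.** *Under the assumptions of Theorem 2, let $\hat p$ minimize $\log\det\hat\Sigma_p+pC_n/n$ over $0\le p\le P_n$. If $P_n\to\infty$, $P_n=o(n)$ and $C_n=o(n)$, then $\|\hat f_{\hat p}-f\|_1\to0$ almost surely.*

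A suitable choice of order even removes the assumption that $f$ is positive. Let $d=1$, and let $\hat\alpha_k$ be the sample partial autocorrelation at lag $k\ge1$, that is, the last coefficient of the Yule–Walker $AR(k)$ fit. Define
$$\hat p=\min\{p\ge0:\ |\hat\alpha_{p+k}|<c_n\text{ for }k=1,\dots,K_n\}. \tag{11}$$
This is the empirical rule of McElroy and Politis (2020, Section 10.3), which Wang and Politis (2021) studied by simulation. No upper limit is placed on the order.

**Theorem 6.** *Let $K_n\to\infty$, $c_n\to0$ and $K_n\log n/(nc_n^2)\to0$. For every regular scalar series with positive variance, the order (11) satisfies $\|\hat f_{\hat p}-f\|_1\to0$ almost surely.*

**Remark 5.** One may take $K_n=\lceil\sqrt{\log n}\rceil$ and $c_n=\log n/\sqrt n$. This threshold is slightly above the customary multiple of $\sqrt{\log n/n}$. The resulting estimator is strongly consistent for every square-integrable two-sided function of an i.i.d. sequence. This includes every Gaussian series with a spectral density, band-limited or not.

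### 5.2 Discussion

For $L^1$ consistency at an almost everywhere positive definite spectrum, there is nothing to choose between the AR and lag-window methods. Theorem 1 transfers any such result from one method to the other, whatever mechanism generated the data. Theorems 2 and 5 settle the multivariate consistency problem for this loss, and Corollary 1 lets the dimension grow.

Our results do not imply convergence in the uniform or operator norm, for which additional assumptions such as those of Wang and Politis (2021) are needed. They also make no claim about the fitted coefficients or about $\hat\Sigma_p$. Finally, the proofs use the moment matching in (6), which is special to Yule–Walker fitting. We do not know whether Theorem 2 holds for the least squares and Burg estimators.

## Appendices

### Preliminaries

Let $u$ be integrable and Hermitian, with Fourier coefficients $u_k=\int e^{ik\lambda}u$. Let $B_\ell u=\sum_k(1-|k|/\ell)_+u_ke^{-ik\lambda}$ be its Fejér mean. Then
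$$\|B_\ell u\|_1\le\ell^{-1}|\Gamma_\ell(u)|_1\le\|u\|_1, \tag{12}$$
$$|\Gamma_q(u)|_1\le|\Gamma_\ell(u)|_1\le|\Gamma_q(u)|_1+2\sqrt{\ell(\ell-q)}\,\|u\|_1\qquad(q\le\ell). \tag{13}$$

For the second inequality in (12), write $u=u_+-u_-$. The matrices $\Gamma_\ell(u_\pm)$ are positive semidefinite, with traces $\ell\|u_\pm\|_1$. For the first, let $e(\lambda)$ be the matrix of the map $x\mapsto x(\lambda)$ on $\mathcal P_\ell$. Then $\ell B_\ell u=e\,\Gamma_\ell(u)e^*$ and $\int\operatorname{tr}(eAe^*)=\operatorname{tr}A$. It remains to split $\Gamma_\ell(u)$ into its positive and negative parts.

For (13), let $P$ be the projection on $\mathcal P_q$. Compression does not increase the trace norm, which gives the first inequality. For the second, use $A-PAP=(1-P)A+PA(1-P)$ with $A=\Gamma_\ell(u_\pm)$, together with
$$|(1-P)A|_1\le|(1-P)A^{1/2}|_2|A^{1/2}|_2=\sqrt{\ell(\ell-q)}\,\|u_\pm\|_1.$$

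We also use the following standard fact about fixed orders. Suppose that $\hat\gamma_k\to\gamma_k$ for each $k$ and that $\Gamma_{p+1}$ is invertible. For fixed $p$, continuity of the Yule–Walker solution shows that $\hat f_p$ converges uniformly to the $AR(p)$ density $f_p$ fitted to the true autocovariances. We have $f_p=f$ if and only if $p\ge p_0$.

### Lemma 1

*Proof.* Let $x_1,\dots,x_{dm}$ be an orthonormal eigenbasis of $\Gamma_m(Q^*vQ)$, with eigenvalues $\mu_j\ge0$. Put
$$y_j=\min(1,K/\mu_j)^{1/2}\,Qx_j\in\mathcal P_\ell,$$
where $K/0=\infty$. By (3), the $y_j$ are orthogonal for the weight $v$, and $\int y_j^*vy_j=\min(\mu_j,K)$. Also by (3),
$$S\le m^{-1}Q\Big(\sum_jx_j(\lambda)x_j(\lambda)^*\Big)Q^*=QQ^*.$$
The matrix $\min(Q^*vQ,K)$ is bounded above both by $Q^*vQ$ and by $K$. Therefore
$$\min(\mu_j,K)\ge\int x_j^*\min(Q^*vQ,K)\,x_j.$$
Summing over $j$ and using (3) once more gives (7). This last step is an instance of Berezin's (1972) trace inequality. □

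### Lemma 2

*Proof.* Write $\Gamma=\Gamma_\ell(f)$, which is positive definite. Put $A=\Gamma^{-1/2}\hat\Gamma_\ell\Gamma^{-1/2}\ge0$ and $D=\operatorname{tr}(1-A)_+$.

*Step 1: $D=o(\ell)$.* Fix $\eta,a>0$, and let $N$ be the number of eigenvalues of $A$ below $1-\eta$. There is an $N$-dimensional subspace of $\mathcal P_\ell$ on which $x^*(\Gamma-\hat\Gamma_\ell)x\ge\eta\,x^*\Gamma x$. Let $x_1,\dots,x_N$ be an orthonormal basis of it.

Let $\Omega_a$ be the set where the smallest eigenvalue of $f$ is below $a$. Since $\sum_j|x_j(\lambda)|^2\le d\ell$ by (3),
$$\operatorname{tr}(\Gamma-\hat\Gamma_\ell)_+\ge\eta\sum_j\int x_j^*fx_j\ge\eta a\,(N-d\ell|\Omega_a|).$$
Hence $\limsup N/\ell\le d|\Omega_a|$, and letting $a\downarrow0$ gives $N=o(\ell)$. Since $D\le N+\eta d\ell$ and $\eta$ is arbitrary, $D=o(\ell)$.

Suppose that a nonzero $x$ lies in the kernel of $\hat\Gamma_{p+1}$. By (3), the linearly independent polynomials $e^{ij\lambda}x$, $0\le j<\ell-p$, then lie in the kernel of $\hat\Gamma_\ell$. This forces $D\ge\ell-p$, which is impossible for large $n$. So $\hat\Gamma_{p+1}$ is eventually invertible.

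*Step 2: the ratio.* Let $R=f^{1/2}\hat f_p^{-1}f^{1/2}$. It has the same eigenvalues as $Q^*fQ$, with $Q$ as in (6). Apply Lemma 1 with $v=f$ and $K=3$. The vectors $z_j=\Gamma^{1/2}y_j$ are orthogonal and satisfy $|z_j|^2\le3$. Therefore
$$\int\operatorname{tr}\big(S(f-I_n)\big)=\frac1m\sum_jz_j^*(1-A)z_j\le\frac{3D}{m}.$$
Moreover $\int\operatorname{tr}(SI_n)\le d$, by (6) and because $S\le QQ^*$ and $I_n\ge0$. Thus
$$\int\operatorname{tr}\min(R,3)\le d+\frac{3D}{\ell-p}=d+o(1). \tag{14}$$

*Step 3: the reciprocal.* Since $p\to\infty$, every Fourier coefficient of $\hat f_p\ge0$ converges. Hence $\hat f_p\,d\lambda/2\pi$ converges weakly to $f\,d\lambda/2\pi+d\nu$.

Let $G$ be a compact set with $\nu(G)=0$ such that the restriction of $f$ to $G$ is continuous and positive definite. By Tietze's theorem there is a continuous Hermitian function $H$ with $H^2=f^{-1}$ on $G$. For every continuous $\chi\ge\mathbb 1_G$,
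$$\int_G\operatorname{tr}R^{-1}\le\int\chi\operatorname{tr}(H^2\hat f_p)\to\int\chi\operatorname{tr}(H^2f)+\int\chi\operatorname{tr}(H^2d\nu).$$
Letting $\chi\downarrow\mathbb 1_G$ gives
$$\limsup\int_G\operatorname{tr}R^{-1}\le d|G|. \tag{15}$$
By Lusin's theorem and the singularity of $\nu$, we can take $|G|$ arbitrarily close to 1. Consequently $\limsup\int\operatorname{tr}\min(R^{-1},3)\le d$.

*Step 4: conclusion.* Let $\varphi(r)=\min(r,3)+\min(1/r,3)-2$. This function equals $(r-1)^2/r$ on $[1/3,3]$, and it exceeds 1 elsewhere on $(0,\infty)$. Steps 2 and 3 give $\int\operatorname{tr}\varphi(R)\to0$. Hence $R\to1$ in measure, and so $\hat f_p=f^{1/2}R^{-1}f^{1/2}\to f$ in measure.

If $\nu=0$, then $\int\operatorname{tr}\hat f_p\to\int\operatorname{tr}f$. Fatou's lemma, applied to $\operatorname{tr}\hat f_p+\operatorname{tr}f-|\hat f_p-f|_1\ge0$, then gives $\|\hat f_p-f\|_1\to0$. □

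### Theorem 1

*Proof.* Each of (a), (b) and (c) implies $\hat\gamma_k\to\gamma_k$ for fixed $k$; for (b) this follows from (12). We may therefore assume that $u=I_n-f$ has bounded norm $\|u\|_1$.

*Condition (a) does not depend on $\kappa$.* Let $\chi$ be even and Lipschitz, and zero outside $(-1,1)$. Define
$$W_\chi u=\sum_k\chi(k/\ell)u_ke^{-ik\lambda}.$$
Write $\chi(x)=\int_{\mathbb R}e^{ixt}\check\chi(t)\,dt$. Then $W_\chi u(\lambda)=\int_{\mathbb R}u(\lambda-t/\ell)\check\chi(t)\,dt$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$\|W_\chi u\|_1\le\|u\|_1\int_{\mathbb R}|\check\chi|\,dt\le C\|u\|_1\Big(\int_{-1}^1(\chi^2+\chi'^2)\,dx\Big)^{1/2}. \tag{16}$$
Translation is continuous in $L^1$, so $W_\kappa f\to f$. Thus (a) means that $\|W_\kappa u\|_1\to0$.

Assume this. If $\chi$ has compact support in $(-1,1)$, then $\chi/\kappa$ is Lipschitz and $W_\chi u=W_{\chi/\kappa}W_\kappa u\to0$ in $L^1$. Such $\chi$ are dense for the Sobolev norm in (16). Hence $\|W_\chi u\|_1\to0$ for every admissible $\chi$, and in particular for every other lag window.

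*(b) implies (a).* By (12), condition (a) holds for the Bartlett window, and hence for $\kappa$.

*(a) implies (b), and (c) implies (b).* Fix $\varepsilon\in(0,1)$ and let $q=\lfloor(1-\varepsilon)\ell\rfloor$. Under (a), take $\chi=1$ on $[-1+\varepsilon,1-\varepsilon]$, so that $\Gamma_q(u)=\Gamma_q(W_\chi u)$. Under (c), we eventually have $\hat f_q\ne0$, so that $\Gamma_q(u)=\Gamma_q(\hat f_q-f)$.

In both cases (12) gives $|\Gamma_q(u)|_1=o(\ell)$. By (13), $\limsup\ell^{-1}|\Gamma_\ell(u)|_1\le C\sqrt\varepsilon$. Now let $\varepsilon\downarrow0$.

*(b) implies (c).* This is Lemma 2 with $\nu=0$. □

### Lemma 3

*Proof.* We may assume that $EX_0=0$.

*Step 1: approximation.* For an integer $b\ge1$, let $X^b=X_0\mathbb 1\{|X_0|\le b\}$ and
$$Y_0=E[X^b\mid\mathcal F_b]-E[X^b\mid\mathcal F_{-b}],\qquad Y_t=Y_0\circ\theta^t.$$
By (8) and martingale convergence, $Y_0\to X_0$ in mean square as $b\to\infty$.

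Put $r=2b$ and $\mathcal G_t=\mathcal F_{t+b}$. Then $Y_t$ is bounded and $\mathcal G_t$-measurable, and $E[Y_t\mid\mathcal G_{t-r}]=0$. Its autocovariances $\gamma_k^Y$ vanish for $|k|\ge r$, so it has a spectral density $f^Y$. Let $I_n^Y$ and $\hat\gamma_k^Y$ be its periodogram and sample autocovariances, computed without centering.

For vectors $x,y$ we have
$$|xx^*-yy^*|_1\le|x-y|(|x|+|y|). \tag{17}$$
Define
$$\rho_b=(E|X_0-Y_0|^2)^{1/2}\big\{(E|X_0|^2)^{1/2}+(E|Y_0|^2)^{1/2}\big\},$$
which tends to zero. By (17), the Cauchy–Schwarz inequality, Parseval's identity and the ergodic theorem,
$$\limsup_n\|I_n-I_n^Y\|_1\le\rho_b\ \text{ a.s.},\qquad\limsup_nE\|I_n-I_n^Y\|_1\le\rho_b. \tag{18}$$
Almost surely, both periodograms converge weakly to the corresponding spectral measures. These measures are therefore within $\rho_b$ in total variation. Letting $b\to\infty$ shows that $\{X_t\}$ has a density $f$, and we obtain $\|f-f^Y\|_1\le\rho_b$.

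*Step 2: the large lags.* We claim that, for each $\delta\in(0,1)$,
$$\limsup_n\sum_{r\le k\le\delta n}|\hat\gamma_k^Y|_2^2\le C_b\,\delta\quad\text{a.s.}, \tag{19}$$
where $C_b$ does not depend on $\delta$.

Let $\xi_t,\zeta_t$ be two coordinates of $Y_t$, possibly the same, rescaled to be bounded by 1. Define
$$v_t=(\zeta_{t-k}\mathbb 1\{t>k\})_{r\le k\le\delta n},\qquad V=\sum_{t=1}^nv_tv_t'.$$
The corresponding sample cross-covariances form the vector $n^{-1}\sum_{t\le n}\xi_tv_t$. Let $M$ be the part of $\sum_{t\le n}\xi_tv_t$ in which $t$ runs through one residue class modulo $r$. It suffices to show that $\limsup|M|^2/n^2\le\delta$ almost surely.

Since $v_t$ is $\mathcal G_{t-r}$-measurable, Hoeffding's lemma and successive conditioning give
$$E\exp(a'M-a'Va/2)\le1\quad\text{for every vector }a.$$
We apply the method of mixtures, as in Abbasi-Yadkori, Pál and Szepesvári (2011). Averaging over $a\sim N(0,\beta^{-1})$ with $\beta=n^{3/2}$ yields
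$$E\Big[\det(1+V/\beta)^{-1/2}\exp\big(M'(V+\beta)^{-1}M/2\big)\Big]\le1.$$
Now $\log\det(1+V/\beta)\le\operatorname{tr}V/\beta\le\delta n^2/\beta$. By Markov's inequality and the Borel–Cantelli lemma, almost surely for large $n$,
$$M'(V+\beta)^{-1}M\le\delta n^2/\beta+4\log n.$$

By Parseval's identity, the largest eigenvalue of $V$ is at most $\max_\lambda|\sum_{t=1}^n\zeta_te^{it\lambda}|^2$. This maximum is $O(n\log n)$ almost surely. To see this, apply Azuma's inequality to the real and imaginary parts in each residue class, at $n^2$ equally spaced frequencies, and note that the derivative of the sum is bounded by $n^2$. Therefore
$$|M|^2\le\big(\beta+O(n\log n)\big)\big(\delta n^2/\beta+4\log n\big)=\delta n^2+o(n^2),$$
which proves (19).

*Step 3: conclusion.* Consider the event on which (18) and (19) hold for all $b$ and all rational $\delta$, and on which $\hat\gamma_k^Y\to\gamma_k^Y$ for all $b$ and $k$. It has probability one. On this event, for any $\ell=o(n)$, the function
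$$w=\sum_{|k|<\ell}(\hat\gamma_k^Y-\gamma_k^Y)e^{-ik\lambda}$$
satisfies $\|w\|_1\le\sqrt d\,\|w\|_2\to0$. Since $\Gamma_\ell(I_n^Y-f^Y)=\Gamma_\ell(w)$, inequality (12) gives $\limsup\ell^{-1}|\hat\Gamma_\ell-\Gamma_\ell|_1\le2\rho_b$. Now let $b\to\infty$. □

### Theorem 2

*Proof.* Assume (a), and work on the event of Lemma 3. Every subsequence has a further subsequence along which either $p\to\infty$ or $p$ is a constant not smaller than $p_0$. In the first case, apply Theorem 1 with $\ell=2p$. In the second case, $\hat f_p\to f_p=f$. This proves (b), with a null set that does not depend on the sequence.

Clearly (b) implies (c). By (12), (c) implies
$$n^{-1}|\hat\Gamma_n^{AR}-\Gamma_n|_1\to0\quad\text{in probability}. \tag{20}$$
We complete the proof by showing that (20) implies (a). Under (20), the matrix $\hat\Gamma_{p+1}$ is invertible with probability tending to one, because otherwise $\hat\Gamma_n^{AR}=0$.

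Suppose first that $p$ is a constant smaller than $p_0$ along a subsequence. By (12) and (20), $\|B_n(\hat f_p-f)\|_1\to0$ in probability. But by Fejér's theorem this quantity tends almost surely to $\|f_p-f\|_1>0$, a contradiction.

Suppose next that $p\ge\delta n$ along a subsequence, for some $\delta\in(0,1)$. Put $\ell=\lceil\delta n\rceil$. When $\hat\Gamma_{p+1}$ is invertible, $\hat\Gamma_\ell$ is the leading block of $\hat\Gamma_n^{AR}$. Hence (12), (13) and (20) give $\|B_\ell I_n-f\|_1\to0$ in probability. By passing to the first coordinate we may assume that $d=1$, and also that $EX_0=0$.

Let $a_t=(X_t-\bar X)e^{-it\lambda}$ for $1\le t\le n$, and $a_t=0$ otherwise. At most $n+\ell$ of the block sums $\sum_{t=s+1}^{s+\ell}a_t$ are nonzero, and they add up to $\ell\sum_ta_t$. By the Cauchy–Schwarz inequality,
$$B_\ell I_n(\lambda)=\frac1{n\ell}\sum_s\Big|\sum_{t=s+1}^{s+\ell}a_t\Big|^2\ge\frac{\ell}{n+\ell}I_n(\lambda)\ge cI_n(\lambda),\qquad c=\delta/2.$$
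Thus $\int(cI_n-f)_+\to0$ in probability. The convergence also holds in mean, because this integral is bounded by the uniformly integrable sequence $n^{-1}\sum X_t^2$.

Now take $Y_t$ from the proof of Lemma 3. We use Theorem 2.1 of Peligrad and Wu (2010). For a centered, adapted, regular scalar series, it implies that at almost every frequency the periodogram converges in law to the spectral density times a standard exponential variable $\mathcal E$. By Fatou's lemma,
$$\liminf E\int(cI_n^Y-f^Y)_+\ge E(c\mathcal E-1)_+\int f^Y=ce^{-1/c}\gamma_0^Y.$$
Using (18) and $\|f-f^Y\|_1\le\rho_b$, and letting $b\to\infty$, we obtain
$$\liminf E\int(cI_n-f)_+\ge ce^{-1/c}\gamma_0>0.$$
This contradiction proves (a). □

### Theorem 3

*Proof.* (i) Let $X_t^\circ=X_t-Z_t$, with Fourier transform $J_n^\circ$ and periodogram $I_n^\circ$. Let $\nu$ be the spectral measure of $\{Z_t\}$. The series $\{X_t^\circ\}$ and $\{Z_t\}$ are uncorrelated at all lags. The first hypothesis of Lemma 2 therefore follows from the ergodic theorem.

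Fix $\varepsilon>0$. Since $\nu$ is singular, there is a trigonometric polynomial $h$ with $0\le h\le1$ and
$$\int(1-h)^2\operatorname{tr}f+\int h^2\,d(\operatorname{tr}\nu)\le\varepsilon^2.$$
The integral $\int|hJ_n-J_n^\circ|^2$ is a fixed finite combination of sample auto- and cross-covariances, so it converges almost surely to the left side of this inequality. By (17), $\limsup\|h^2I_n-I_n^\circ\|_1\le C\varepsilon$.

Since $I_n\ge h^2I_n$, inequality (12) gives
$$\operatorname{tr}\big(\Gamma_\ell(f)-\hat\Gamma_\ell\big)_+\le|\Gamma_\ell(f-h^2I_n)|_1\le|\Gamma_\ell(f-I_n^\circ)|_1+\ell\|I_n^\circ-h^2I_n\|_1.$$
Apply Lemma 3 to $\{X_t^\circ\}$, and let $\varepsilon\downarrow0$ along a sequence. Almost surely, the left side is $o(\ell)$ for every $\ell=o(n)$. Lemma 2 with $\ell=2p$ completes the proof.

(ii) Let $\omega_1,\omega_2$ be independent and uniform on $[0,1)$. For $\vartheta\in\mathbb R$ put
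$$X_t=\sqrt2\cos2\pi\big(\vartheta t(t-1)/2+t\omega_1+\omega_2\big).$$
This series is generated by the map $(\omega_1,\omega_2)\mapsto(\omega_1+\vartheta,\omega_2+\omega_1)$ of the torus, which is ergodic for irrational $\vartheta$ (Furstenberg, 1961). Integrating over $\omega_1$ and $\omega_2$ shows that it is white noise with $f=1$.

For rational $\vartheta$, almost every path is a nonconstant finite sum of sinusoids. Then $\hat f_p$ converges weakly to a finitely supported measure, and so $\liminf\|\hat f_p-1\|_1\ge1$.

Let $O_N$ be the set of $\vartheta$ such that, for some $n\ge N$,
$$P\big(\text{the sample is nonconstant and }\|\hat f_p-1\|_1>1/2\big)>1/2.$$
This event says that the sample lies in an open subset of $\mathbb R^n$, so its probability is lower semicontinuous in $\vartheta$. Hence $O_N$ is open, and it contains all rationals. By Baire's theorem, $\bigcap_NO_N$ contains an irrational $\vartheta$, which gives the required series. □

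### Theorem 4

*Proof.* Apply Lemma 1 with $v=g$, $K=3$ and $Q$ as in (6). Put
$$R=g^{1/2}\hat f_p^{-1}g^{1/2},\quad U=g^{1/2}Sg^{1/2},\quad V=g^{-1/2}\tilde fg^{-1/2},\quad L=\frac{3\Lambda_\ell(g)}{\ell-p}.$$
For a unit vector $a\in\mathbb C^d$, the functional $x\mapsto a^*g(\lambda)^{1/2}x(\lambda)$ on $\mathcal P_\ell$ has squared norm at most $\Lambda_\ell(g)$ for the weight $g$. Bessel's inequality therefore gives $U\le L$. Applying the same inequality to a complete $g$-orthonormal basis and integrating gives $\Lambda_\ell(g)\ge\ell$, so $L\ge3$. By (7),
$$0\le U\le R,\qquad\int\operatorname{tr}U\ge\int\operatorname{tr}\min(R,3).$$

Let $\psi(r)=\min(r,3)+1/r-2$ and $\Psi=\int\operatorname{tr}\psi(R)$. We have $\psi(r)=(r-1)^2/r$ for $r\le3$ and $\psi(r)>1$ for $r>3$. In particular $\psi(r)\ge(r^{-1/2}-1)^2$, so the left side of (9) is at most $\Psi^{1/2}$.

The trigonometric polynomials $S$ and $g^{-1}$ have degrees less than $\ell$ and at most $p$, respectively. Hence
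$$\int\operatorname{tr}(UV)=\int\operatorname{tr}(SI_n)\le d,\qquad\int\operatorname{tr}R^{-1}=\int\operatorname{tr}(g^{-1}\hat f_p)=\int\operatorname{tr}V.$$
It follows that
$$\Psi\le\int\operatorname{tr}(U+V-2)\le\int\operatorname{tr}\big((U-1)(1-V)\big)\le\|U-1\|_2\|V-1\|_2. \tag{21}$$

By Weyl's monotonicity theorem, the ordered eigenvalues of $U$ are bounded by those of $\min(R,L)$. Therefore
$$\|U-1\|_2^2=\int\operatorname{tr}(U^2-2U+1)\le\int\operatorname{tr}\big(\min(R,L)^2-2\min(R,3)+1\big).$$
The scalar function in the last integrand equals $r\psi(r)$ for $r\le3$, and it is at most $L^2$ for $r>3$. In both cases it is at most $L^2\psi(r)$. Thus $\|U-1\|_2\le L\Psi^{1/2}$, and (21) gives $\Psi^{1/2}\le L\|V-1\|_2$. □

### Corollary 1

*Proof.* We may assume that $EX_0=0$. We use the following moment inequality (Wu, 2005, Theorem 1; Wu, 2007, Theorem 1). For a centered causal function $\xi_t$ of i.i.d. variables and $\alpha\ge2$,
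$$\Big(E\Big|\sum_{t=1}^N\xi_t\Big|^\alpha\Big)^{1/\alpha}\le C_\alpha\sqrt N\,\Theta_\alpha(\xi).$$
For coordinates $\xi,\zeta$, Hölder's inequality shows that the series $\xi_t\zeta_{t-k}$ has $\Theta_2\le C\Theta^2$, uniformly in $k\ge0$. Each entry of an uncentered sample autocovariance thus has variance at most $C/n$. By the case $\alpha=4$, centering changes each entry by $O(1/n)$ in root mean square.

The entries of $f$ are bounded by $\Theta^2$, so $\sum_k|\gamma_k|_2^2\le d^2\Theta^4$. The uncentered estimator has bias $-\min(1,|k|/n)\gamma_k$ at lag $k$. Together these facts give
$$E\sum_{|k|\le2p}|\hat\gamma_k-\gamma_k|_2^2\le Cd^2p/n.$$

Apply Theorem 4 with $\ell=2p+1$ and $\tilde f=f+\sum_{|k|\le2p}(\hat\gamma_k-\gamma_k)e^{-ik\lambda}$. Let $H$ be $d^{-1/2}$ times the left side of (9), with $H=0$ if $\hat\Gamma_{p+1}$ is singular. Let $\varepsilon$ be the expression in parentheses in (10). Then $EH^2\le C\varepsilon^2$.

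Since $|s^2-1|\le2|s-1|+(s-1)^2$, on the event of invertibility we have
$$d^{-1}\|\hat f_p-f\|_1\le F_2(2H+H^2)+d^{-1/2}\|f-g\|_2.$$
The left side of (10) is therefore at most $C(\varepsilon+\varepsilon^2)$. It is also at most $d^{-1}E\operatorname{tr}(\hat\gamma_0+\gamma_0)\le2\Theta^2$. These two bounds imply (10). □

### Theorem 5

*Proof.* By (12), $n^{-1}|\hat\Gamma_n^{AR}-\Gamma_n|_1\le\|\hat f_p-f\|_1$. This gives (iii) and the sufficiency in (ii). The necessity in (ii) was proved from (20).

For (i), trace consistency of $\hat\Gamma_n^{BT}$ and (12) give $\|B_n\hat f_\ell^{LW}-f\|_1\to0$. In particular $\|I_n\|_1=\operatorname{tr}\hat\gamma_0$ is bounded. With $\chi(x)=|x|\kappa(x)$ and $\ell\le n$,
$$\hat f_\ell^{LW}-B_n\hat f_\ell^{LW}=(\ell/n)W_\chi I_n,$$
which tends to zero in $L^1$ by (16). So condition (a) of Theorem 1 holds, and condition (c) gives the claim. □

### Corollary 2

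*Proof.* By Lemmas 2 and 3, almost surely $\hat\Gamma_{P_n+1}$ is eventually invertible, so $\hat p$ is well defined. Let $\Sigma_p$ be the covariance matrix of the true linear prediction error of order $p$.

Fix $p<p_0$. There is a $q>p$ with $\det\Sigma_q<\det\Sigma_p$, since otherwise $\Sigma_q=\Sigma_p$ for all $q>p$ and $f=f_p$. The criterion at orders $p$ and $q$ converges to $\log\det\Sigma_p$ and $\log\det\Sigma_q$, so $p$ is eventually not selected. Hence $\liminf\hat p\ge p_0$ almost surely. Since also $\hat p=o(n)$, Theorem 2 applies path by path. □

### Theorem 6

*Proof.* We argue path by path, on the event where Lemma 3 holds, $\bar X\to EX_0$, and $X_j\ne EX_0$ for some $j\ge1$. Fix such a $j$.

*Step 1: $\hat p=o(n)$.* Mahler's (1960) inequality states that the coefficient of $z^k$ in a polynomial $P$ of degree at most $N$ is bounded in modulus by $\binom Nk\exp\int\log|P(e^{i\lambda})|$. Combining it with the Szegő–Kolmogorov formula gives, for all $q$,
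$$\hat\gamma_0\prod_{k=1}^q(1-\hat\alpha_k^2)=\hat\Sigma_q\ge\exp\int\log I_n\ge(X_j-\bar X)^2n^{-2j}.$$
Thus $\sum_{k\ge1}\hat\alpha_k^2=O(\log n)$.

By (11), each block $\{sK_n+1,\dots,(s+1)K_n\}$ with $0\le sK_n<\hat p$ contains a lag $k$ with $|\hat\alpha_k|\ge c_n$. Therefore $\hat p=O(K_n\log n/c_n^2)=o(n)$.

Write $p=\hat p$. By passing to subsequences, we may assume that $p$ is constant or that $p\to\infty$. If $p$ is constant, then (11) shows that all true partial autocorrelations beyond lag $p$ vanish, and so $\hat f_p\to f_p=f$. Assume from now on that $p\to\infty$, and choose $\ell$ with $p/\ell\to0$ and $\ell/n\to0$.

*Step 2: a local version of (14).* Fix $K>0$ and a polynomial $h$ in $e^{i\lambda}$ of degree $k$. Put $T=|hQ|^2=|h|^2/\hat f_p$. Apply Lemma 1 to $hQ$, with $v=1$ and $m=\ell-p-k$. By (3) and (7),
$$0\le S\le\min(T,K\ell/m),\qquad\int S\ge\int\min(T,K).$$
Since $\ell/m\to1$, the uniformly bounded functions $S-\min(T,K)$ tend to zero in $L^1$. Their integrals against $f$ therefore tend to zero as well. By Lemma 3,
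$$\Big|\int S(I_n-f)\Big|\le\frac Km|\hat\Gamma_\ell-\Gamma_\ell|_1\to0.$$
As $T$ is a trigonometric polynomial of degree at most $p+k$, we obtain
$$\int\min(T,K)f\le\int TI_n+o(1)=\int|h|^2\frac{\hat f_{p+k}}{\hat f_p}+o(1).$$
The Durbin–Levinson recursion gives $\hat f_q/\hat f_{q-1}\le(1+|\hat\alpha_q|)/(1-|\hat\alpha_q|)$. Since $K_n\ge k$ eventually and $c_n\to0$, rule (11) implies
$$\limsup\int\min(T,K)f\le\int|h|^2. \tag{22}$$

*Step 3: conclusion.* Let $G$ be a compact set such that the restriction of $f$ to $G$ is continuous and positive. Choose $K$ with $Kf\ge3$ on $G$. By the Weierstrass and Fejér–Riesz theorems, we can choose $h$ with $|h|^2\ge\mathbb 1_G$ and $\int|h|^2$ arbitrarily close to $|G|$. With $R=f/\hat f_p$, inequality (22) yields
$$\limsup\int_G\min(R,3)\le|G|.$$
The proof of (15) did not use positivity of $f$ outside $G$, so also $\limsup\int_GR^{-1}\le|G|$.

Hence $\int_G\psi(R)\to0$, with $\psi$ as in the proof of Theorem 4. By Lusin's theorem, $\hat f_p\to f$ in measure on $\{f>0\}$. Dominated convergence gives $\int(f-\hat f_p)_+\to0$. Since $\int(\hat f_p-f)=\hat\gamma_0-\gamma_0\to0$, we conclude that $\|\hat f_p-f\|_1\to0$. □
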